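# The Critical Smoothing Radius for Zeroth-Order Methods under Generalized Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order methods with random directions follow the gradient of $f_\mu$, the average of the objective over a ball of radius $\mu$. Ordinary smoothness survives this averaging at every radius. We ask whether $(L_0,L_1)$-smoothness does, and find a phase transition at $L_1\mu=\pi/2$.

Below this value, $f_\mu$ is again generalized smooth, with constants multiplied by $O(\sec(L_1\mu))$ in every dimension. Above it, in high dimension, $f_\mu$ can have strict local minima at which $\nabla f$ is arbitrarily large. The threshold holds for all estimators: $O(d)$ values on the sphere of radius $\mu$ give a descent direction below it, while above it every adaptive estimator needs $e^{\Omega(d)}$ values.

Convex objectives have no critical radius. Their constants grow by at most $e^{L_1\mu}$, and by at most $\cosh(L_1\mu)$ when $L_0=0$. As a consequence, zeroth-order normalized SPIDER keeps its $O(d\sqrt n\epsilon^{-2})$ and $O(d\epsilon^{-3})$ rates with a smoothing parameter of order $d$ times the one previously allowed.

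## 1 Introduction

We consider minimizing $f:\mathbb R^d\to\mathbb R$ from function values, where

$$f(x)=\frac1n\sum_{i=1}^nf_i(x)\quad\text{(finite sum case)}\qquad\text{or}\qquad f(x)=\mathbb E[f(x;\xi)]\quad\text{(expectation case)}.$$

The curvature may grow with the gradient, as in the $(L_0,L_1)$-smoothness condition of Zhang et al. (2020):

$$\|\nabla^2f(x)\|\le L_0+L_1\|\nabla f(x)\|.\tag{1}$$

The paper *Variance-reduced normalized zeroth order method for generalized-smooth non-convex optimization*, cited below as [Z], introduces the method ZONSPIDER for this setting. It uses finite differences of length $\mu$, along coordinate axes (the *coord* estimator) or along random directions (the *rand* estimator). Its theorems for the rand estimator require $\mu\le\min\{\epsilon/(40dL_0),\,1/(20dL_1)\}$. A large $\mu$ is desirable, because errors in the function values are divided by $\mu$.

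The rand estimator is unbiased for the gradient of a smoothed function $f_\mu$. In the classical theory, $f_\mu$ is $L$-smooth whenever $f$ is, so a large radius only adds a bias of at most $L\mu$. That argument fails under (1). Gradients at nearby points can cancel in the average while their Hessians do not. This raises the following question.

> Up to what radius does smoothing preserve generalized smoothness, and can any gradient estimator work beyond that radius?

For nonconvex functions the dimension-free answer is $\pi/(2L_1)$, and no estimator probing at a single radius with subexponentially many evaluations does better. For convex functions every radius works.

### 1.1 Related works

The closest work is [Z], which bounds the bias of the rand estimator by $O(d\mu(L_0+L_1\|\nabla f\|))$. Grönwall's inequality removes the factor $d$, but the resulting bound is smaller than $\|\nabla f\|$ only if $L_1\mu<\log2$. It reaches neither the threshold nor the convex result.

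Berahas et al. (2022) compare gradient estimators under ordinary smoothness. Lobanov and Gasnikov (2025) study convex zeroth-order methods under (1). Recent sharp complexity bounds, for first-order methods under (1) (Liang and Luo, 2026) and for zeroth-order methods under ordinary smoothness (Xia and Yuan, 2026), concern the number of queries rather than their spacing. We know of no earlier determination of when (1) survives smoothing.

We borrow several tools:

- the sphere formula for $\nabla f_\mu$ (Flaxman et al., 2005), symmetric differences (Shamir, 2017), and orthogonal directions (Kozak et al., 2021);
- SPIDER (Fang et al., 2018), in the normalized form of [Z];
- co-coercivity under (1) (Li et al., 2023; Vankov et al., 2025), of which Lemma 3 is an averaged form;
- hiding a direction by concentration of measure, as in Jin et al. (2018), and radial compression of the domain, as in Carmon et al. (2020) but with a different profile.

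Our contributions are as follows.

1. We locate the critical radius, show that convex functions have none, and give sharp growth factors in both cases (Theorems 1 and 2).
2. We prove that the same radius separates linear from exponential cost for arbitrary estimators (Theorem 3).
3. We show that ZONSPIDER converges, up to the smoothing bias, at every subcritical radius, and at every radius for convex objectives (Theorem 4).

**Table 1:** Values of $L_1\mu$ in high dimension.

| Estimator | Objective | Allowed in [Z] | Critical value (this paper) |
|---|---|---|---|
| rand | nonconvex | $1/(20d)$ | $\pi/2$ |
| rand | convex | $1/(20d)$ | $\infty$ |
| coord | convex or nonconvex | $1/(56n^{1/4}\sqrt d)$ | $(2+o(1))/\sqrt d$ |
| best with $e^{o(d)}$ evaluations | nonconvex | not studied | $\pi/2$ |

## 2 Preliminaries

Throughout, $d\ge2$ and norms are Euclidean or operator norms. For a $C^1$ function, $\|\nabla^2f(x)\|$ means $\limsup_{x'\to x}\|\nabla f(x')-\nabla f(x)\|/\|x'-x\|$.

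**Assumption 1** ($(L_0,L_1)$-smoothness). *The function $f$ is $C^1$, and for some $L_0\ge0$, $L_1>0$ and all $x$,*

$$\|\nabla^2f(x)\|\le\Lambda(x):=L_0+L_1\|\nabla f(x)\|.$$

**Assumption 2** (Stochastic case). *The functions $f(\cdot;\xi)$ are $C^1$, have unbiased values and gradients, and satisfy $\|\nabla^2f(x;\xi)\|\le\Lambda(x)$. In the finite sum case $\xi$ is a uniform index. In the expectation case we also assume*

$$\mathbb E\|\nabla f(x;\xi)-\nabla f(x)\|^2\le\sigma_0^2+\sigma_1^2\|\nabla f(x)\|^2.$$

**Assumption 3.** *$f(x_0)-\inf f\le\Delta<\infty$.*

**Remark 1.** The assumptions of [Z] are stated for pairs of nearby points and imply ours with the same constants. Our positive results therefore apply to that setting. Conversely, by Lemma A.1, our Assumption 1 implies theirs with both constants multiplied by $e-1$. Sharp constants in this paper refer to (1).

Let $w$ be uniform in the unit ball and $\nu$ uniform on the unit sphere. We write

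$$f_\mu(x)=\mathbb E f(x+\mu w),\qquad \Lambda_\mu(x)=L_0+L_1\|\nabla f_\mu(x)\|,\qquad \theta=L_1\mu .$$

The number $\theta$ is unchanged by rescaling $x$ or $f$.

**Definition 1** (Error floor). *$\mathcal E(\mu)$ is the supremum of $\|\nabla f(x)\|$ over all dimensions, all $f$ satisfying Assumption 1, and all $x$ with $\nabla f_\mu(x)=0$.*

## 3 Estimators and method

### 3.1 Zeroth-order gradient estimators

#### 3.1.1 Rand estimator analysis at a large radius

The rand estimator $\frac d\mu[f(x+\mu\nu)-f(x)]\nu$ has mean $\nabla f_\mu(x)$. We use a symmetric minibatch version. For a uniformly random orthonormal basis $V=(V_1,\dots,V_d)$, put

$$\bar\nabla\phi(x;V)=\sum_{j=1}^d\frac{\phi(x+\mu V_j)-\phi(x-\mu V_j)}{2\mu}\,V_j.\tag{2}$$

**Lemma 1.** *For $\phi\in C^1$ and $a\in\mathbb R^d$, we have $\mathbb E\bar\nabla\phi(x;V)=\nabla\phi_\mu(x)$ and*

$$\mathbb E\|\bar\nabla\phi(x;V)-a\|^2\le2\,\mathbb E\|\nabla\phi(x+\mu\nu)-a\|^2 .$$

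Two separate mechanisms limit cancellation in the mean. The first is that a large gradient turns by at most about $L_1$ radians per unit length.

**Lemma 2.** *Under Assumption 1, if $\theta\le\pi/2$, $\|x'-x\|\le\mu$ and $\Lambda(x)>0$, then*

$$\Lambda(x')\cos\theta\le\frac{L_1^2\langle\nabla f(x),\nabla f(x')\rangle}{\Lambda(x)}+5L_0 .$$

The second applies to convex functions at every radius. It comes from following straight segments in gradient space.

**Lemma 3.** *Let $f$ be convex and satisfy Assumption 1. Put $\bar p=\nabla f_\mu(x)$ and $Q=\nabla f(x+\mu w)-\bar p$. Then, with the integrand read as $0$ when $Q=0$,*

$$\mathbb E\int_0^1\frac{\|Q\|^2\,dt}{L_0+L_1\|\bar p+tQ\|}\le\mu\,\mathbb E\|Q\| .$$

**Theorem 1** (Preservation of generalized smoothness). *Under Assumption 1, $\|\nabla^2f_\mu(x)\|\le\mathbb E\Lambda(x+\mu w)$, and*

$$\mathbb E\Lambda(x+\mu w)\le\begin{cases}\sec\theta\,\big(5L_0+L_1\|\nabla f_\mu(x)\|\big)&\text{if }\theta<\pi/2,\\ e^{\theta}\,\big(L_0+L_1\|\nabla f_\mu(x)\|\big)&\text{if }f\text{ is convex},\\ \cosh\theta\cdot L_1\|\nabla f_\mu(x)\|&\text{if }f\text{ is convex and }L_0=0.\end{cases}\tag{3}$$

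*None of the factors $\sec\theta$, $e^\theta$, $\cosh\theta$ in (3) can be replaced by a smaller one independent of $d$.*

**Theorem 2** (Failure above the threshold). *Let $d\ge56$ and $\theta>\pi/2+24/d$. For every $G>0$ there is a bounded, $C^\infty$, $(0,L_1)$-smooth function $f$ such that*

$$\nabla f_\mu(0)=0,\qquad\nabla^2f_\mu(0)\succ0,\qquad\|\nabla f(0)\|\ge G,\qquad\|\nabla^2f_\mu(0)\|\ge G .$$

This $f$ has no stationary point, yet smoothing creates a strict local minimum. Moreover, no bound of the form $\|\nabla^2f_\mu\|\le\ell(\|\nabla f_\mu\|)$ holds over the class, for any function $\ell$.

**Corollary 1.** *If $\theta<\pi/2$, then $c\,\mu L_0\sec\theta\le\mathcal E(\mu)\le25\,\mu L_0\sec\theta$ for an absolute constant $c>0$. If $\theta>\pi/2$, then $\mathcal E(\mu)=\infty$.*

Appendix B contains the proofs for this subsection.

#### 3.1.2 Coord estimator analysis at a large radius

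The coord estimator is $\hat\nabla f(x)=\sum_j\mu^{-1}[f(x+\mu\mathbf e_j)-f(x)]\mathbf e_j$. The bias bounds in [Z] suggest that it tolerates a radius $\sqrt d$ times larger than the rand estimator does. The true order is the reverse, and convexity does not help.

**Proposition 1.** *Let $L_0=0$ and $d\ge3$.*

*(i) If $(e^\theta-1-\theta)/\theta<1/\sqrt d$, then $\langle\hat\nabla f,\nabla f\rangle>0$ everywhere, for every nonconstant $f$ satisfying Assumption 1.*

*(ii) If $\theta>2\sqrt d/(d-2)$, some positive convex $f$ satisfying Assumption 1 has $\hat\nabla f(0)=0\ne\nabla f(0)$.*

Part (i) is essentially Lemma 4 of [Z]. Both parts are proved in Appendix C.

#### 3.1.3 Arbitrary estimators

Theorem 2 leaves open whether a nonlinear or adaptive estimator could work above the threshold. A *radius-$\mu$ estimator* is any randomized procedure that evaluates $f$ exactly at $x$ and at $N$ adaptively chosen points at distance $\mu$ from $x$, and then outputs a vector $\hat g$. Both estimators of [Z] are of this kind.

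**Theorem 3** (Linear versus exponential cost). *Consider nonconstant $(0,L_1)$-smooth functions.*

*(i) If $\theta<\pi/2$, the mean $\hat g$ of $O(\sec^2\theta)$ independent copies of (2) satisfies, with probability at least $0.99$,*

$$\langle\hat g,\nabla f(x)\rangle\ge\tfrac13\cos\theta\,\|\hat g\|\,\|\nabla f(x)\|>0 .$$

*(ii) If $\theta>\pi/2$, there is $c=c(\theta)>0$ such that for every radius-$\mu$ estimator some bounded $C^\infty$ function in the class has*

$$\Pr\big(\langle\hat g,\nabla f(x)\rangle>0\big)\le\tfrac12+2Ne^{-cd}.$$

*This remains true if all distances in $[(1-c)\mu,(1+c)\mu]$ are allowed.*

*(iii) If $\theta\ge200$ and all distances in $[\mu,\infty)$ are allowed, this probability is at most $\frac12+Ne^{-d/32}$ for some function in the class.*

The hard functions can be multiplied by any positive constant. Hence (ii) and (iii) hold for every $L_0$, at points with arbitrarily large gradient. The proof is in Appendix D.

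### 3.2 Algorithm design

We run ZONSPIDER with the estimator (2). For a small constant $c>0$, the step length is

$$\eta=\frac{c}{L_0/\epsilon+qL_1}.$$

The epoch length $q$ and the restart batch $B$ are as follows.

- Finite sum case: $q=\lceil\sqrt n\,\rceil$ and $B=\lceil c^{-2}\rceil$.
- Expectation case: $q=\lceil1+\sigma_0/\epsilon\rceil$ and $B=\lceil c^{-2}q^2(1+\sigma_1^2)\rceil$.

**Algorithm 1** (ZONSPIDER at radius $\mu$). Let $T=q\lceil1+\Delta/(q\eta\epsilon)\rceil$. For $k=0,\dots,T-1$:

1. If $q$ divides $k$, let $v_k$ be the mean of $B$ independent copies of (2) at $x_k$. Use $\phi=f$ in the finite sum case, and $\phi=f(\cdot;\xi)$ with a fresh $\xi$ for each copy in the expectation case.
2. Otherwise draw $q$ independent pairs $(\xi^i,V^i)$ and set
$$v_k=v_{k-1}+\frac1q\sum_{i=1}^q\big[\bar\nabla f(x_k;\xi^i,V^i)-\bar\nabla f(x_{k-1};\xi^i,V^i)\big].$$
3. Set $x_{k+1}=x_k-\eta v_k/\|v_k\|$, or $x_{k+1}=x_k$ if $v_k=0$.

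Return $\hat x$ chosen uniformly from $x_0,\dots,x_{T-1}$.

### 3.3 Convergence analysis

At a large radius, $\nabla f_\mu$ need not be close to $\nabla f$. We therefore prove descent for $f_\mu$ itself, which Theorem 1 makes possible, and pass to $f$ only at the end.

**Theorem 4.** *Let Assumptions 1–3 hold, and suppose that $\theta<\pi/2$ or that $f$ is convex. There are $c,C>0$, depending only on $\theta$, such that for every $\epsilon>0$ with $\epsilon\ge\mu L_0$, Algorithm 1 satisfies $\mathbb E\|\nabla f(\hat x)\|\le C\epsilon$. The number of function queries is at most*

$$Cd\Big(\frac{\sqrt n\,\Delta L_0}{\epsilon^2}+\frac{n\Delta L_1}{\epsilon}+n\Big)\qquad\text{(finite sum case)},$$

$$Cd(1+\sigma_1^2)\Big(\frac{q\Delta L_0}{\epsilon^2}+\frac{q^2\Delta L_1}{\epsilon}+q^2\Big)\qquad\text{(expectation case)}.$$

The proof is in Appendix E. The first bound is $O(d\sqrt n\epsilon^{-2})$ for $\epsilon\le n^{-1/2}$, and the second is $O(d\epsilon^{-3})$. These are the orders in [Z]. If $L_0=0$, one fixed radius serves every accuracy.

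The threshold cannot be raised. For $\theta>\pi/2$, take all components equal to the function constructed for Theorem 3(ii), and $x_0=0$. With probability at least $1-2Ne^{-c(\theta)d}$, the first $N$ symmetric differences are all zero, so the algorithm does not move.

## 4 Conclusion

Smoothing preserves generalized smoothness up to radius $\pi/(2L_1)$, and at every radius for convex objectives. The same constant separates linear from exponential cost for estimators that probe at one radius. We have not determined the threshold for estimators that mix all radii above $\mu$; Theorem 3 places it between $\pi/2$ and $200$. The exact critical radius in a fixed small dimension also remains open.

## Appendix A. Auxiliary lemmas

**Lemma A.1** (Grönwall bound). *Under Assumption 1, with $t=\|x'-x\|$,*

$$\Lambda(x')\le e^{L_1t}\Lambda(x),\qquad L_1\|\nabla f(x')-\nabla f(x)\|\le(e^{L_1t}-1)\Lambda(x).$$

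*In particular, a nonconstant $(0,L_1)$-smooth function has no stationary point.*

*Proof.* Along a unit-speed segment, $\nabla f$ is Lipschitz with derivative of norm at most $\Lambda$. Hence $|\Lambda'|\le L_1\Lambda$ almost everywhere. Integrating gives the first bound, and integrating the first gives the second. ∎

Our examples are symmetric about an axis. For a unit vector $u$, write $y=\langle u,x\rangle$ and $r=\|x-yu\|$. If $f(x)=F(y,r)$, then for $r>0$ we have $\|\nabla f\|=\|\nabla F\|$, and $\nabla^2f$ is the direct sum of $\nabla^2F$ and $(F_r/r)I_{d-2}$. The main example is the $C^\infty$ function

$$h(x)=e^y\cos r .$$

Its gradient has norm $e^y$, and its Hessian has eigenvalues $\pm e^y$ and $-e^y\sin r/r$. Thus $h$ is $(0,1)$-smooth.

**Lemma A.2** (Localization). *Let $g$ be $C^\infty$ and $(0,L)$-smooth, let $L'>L$, and let $a>0$. Some bounded $C^\infty$ $(0,L')$-smooth function equals $g$ on $\{\|x\|\le a\}$.*

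*Proof.* Take a smooth convex $\varphi$ with $\varphi=0$ on $[0,a]$ and $\varphi(s)=s-a-1$ for $s\ge a+2$. Then $0\le\varphi'\le1$, $0\le s\varphi'-\varphi\le a+1$, and $s\le\varphi+a+1$. For $0<\delta<1/(a+1)$, put

$$\omega(x)=1+\delta\varphi(\|x\|),\qquad Z(x)=x/\omega(x).$$

Since $\delta\|x\|\le\omega$, the map $Z$ is bounded. It is the identity on the given ball.

The singular values of $DZ$ are $1/\omega$ and $(1-\delta(s\varphi'-\varphi))/\omega^2$, where $s=\|x\|$. For a unit vector $e$,

$$D^2Z[e,e]=-\frac{2\langle\nabla\omega,e\rangle}{\omega^2}e+\Big(\frac{2\langle\nabla\omega,e\rangle^2}{\omega^3}-\frac{\nabla^2\omega[e,e]}{\omega^2}\Big)x .$$

This has norm at most $C_a\delta/\omega^2$, because $\|\nabla\omega\|\le\delta$, $\delta s\le\omega$ and $s\|\nabla^2\omega\|=O_a(\delta)$. The chain rule gives

$$\|\nabla^2(g\circ Z)\|\le\frac{L+C_a\delta}{\omega^2}\|(\nabla g)\circ Z\|\le\frac{L+C_a\delta}{1-\delta(a+1)}\|\nabla(g\circ Z)\| .$$

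Take $\delta$ small. ∎

## Appendix B. Rand estimator analysis

**Proof of Lemma 1.** Each $V_j$ is uniform on the sphere, so the mean is $\frac d\mu\mathbb E[\phi(x+\mu\nu)\nu]=\nabla\phi_\mu(x)$. Put

$$\psi(\nu)=\frac{\phi(x+\mu\nu)-\phi(x-\mu\nu)}{2\mu}-\langle a,\nu\rangle .$$

Then $\|\bar\nabla\phi-a\|^2=\sum_j\psi(V_j)^2$. The function $\psi$ is odd, so it has mean zero. The Poincaré inequality on the sphere gives

$$\mathbb E\psi^2\le\frac{\mathbb E\|\nabla\psi\|^2}{d-1}\le\frac{\mathbb E\|\nabla\phi(x+\mu\nu)-a\|^2}{d-1}.$$

Finally, $d/(d-1)\le2$. ∎

**Proof of Lemma 2.** The case $L_0=0$ follows by letting $L_0\downarrow0$, so rescale to $L_0=L_1=1$. For $p\in\mathbb R^d$ with $s=\|p\|$, define the unit vector

$$\mathbf n(p)=\frac{(p,\sqrt{1+2s})}{1+s}\in\mathbb R^{d+1}.$$

The differential of $\mathbf n$ stretches directions orthogonal to $p$ by $1/(1+s)$, and the radial direction by $1/((1+s)\sqrt{1+2s})$. The images are orthogonal, so $\|D\mathbf n(p)\|\le1/(1+s)$.

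By Assumption 1, $\mathbf n(\nabla f)$ therefore moves at speed at most $1$ along the segment from $x$ to $x'$. The angle between its endpoint values is at most $\theta$. Since $1+2s\le2(1+s)$, this gives

$$\Lambda(x)\Lambda(x')\cos\theta\le\langle\nabla f(x),\nabla f(x')\rangle+2\sqrt{\Lambda(x)\Lambda(x')} .$$

Divide by $\Lambda(x)$. By Lemma A.1, the last term becomes at most $2e^{\pi/4}<5$. ∎

**Proof of Lemma 3.** Translate so that $x=0$, and put $X=\mu w$. We first regularize so that the gradient map is invertible.

Let $\tilde f$ be a mollification of $f$ at a small radius $\lambda$, and let $g=\tilde f+\frac\lambda2\|\cdot\|^2$. Lemma A.1 gives

$$\|\nabla^2\tilde f\|\le e^{L_1\lambda}\Lambda,\qquad L_0+L_1\|\nabla\tilde f\|\ge(2-e^{L_1\lambda})\Lambda .$$

Hence, for some $\alpha_\lambda\to1$,

$$\|\nabla^2g(z)\|\le\lambda+\alpha_\lambda\big(L_0+L_1\|\nabla g(z)\|+L_1\lambda\|z\|\big).$$

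The function $g$ is smooth and $\lambda$-strongly convex, so $\nabla g$ has a smooth inverse $z(\cdot)$ on $\mathbb R^d$. The convex conjugate $g^*$ is bounded above on $\{\nabla g(z):\|z\|\le\mu\}$, uniformly in small $\lambda$. The same bound holds on the convex hull of this set. Strong convexity gives $\frac\lambda2\|z(p)\|^2\le g(0)+g^*(p)$. On the hull we thus have $\lambda\|z(p)\|=O(\sqrt\lambda)$.

Let $\bar p_\lambda=\mathbb E\nabla g(X)$, $Q_\lambda=\nabla g(X)-\bar p_\lambda$ and $p_t=\bar p_\lambda+tQ_\lambda$. For $t\in[0,1]$ the point $p_t$ lies in the hull, so

$$\langle X-z(\bar p_\lambda),Q_\lambda\rangle=\int_0^1\big\langle\nabla^2g(z(p_t))^{-1}Q_\lambda,Q_\lambda\big\rangle dt\ge\int_0^1\frac{\|Q_\lambda\|^2\,dt}{\alpha_\lambda(L_0+L_1\|p_t\|)+O(\sqrt\lambda)} .$$

The point $z(\bar p_\lambda)$ may be far away, but it drops out on taking expectations because $\mathbb EQ_\lambda=0$. The left side therefore has expectation at most $\mu\mathbb E\|Q_\lambda\|$. As $\lambda\downarrow0$, $\bar p_\lambda\to\bar p$ and $Q_\lambda\to Q$ uniformly. Fatou's lemma finishes the proof. ∎

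**Proof of Theorem 1.** The difference quotients of $\nabla f$ are locally bounded. The reverse Fatou lemma then gives $\|\nabla^2f_\mu(x)\|\le\mathbb E\Lambda(x+\mu w)$.

*First case.* If $\Lambda(x)=0$, then $f$ is constant and there is nothing to prove. Otherwise average Lemma 2 over $x'=x+\mu w$ and use $L_1\|\nabla f(x)\|\le\Lambda(x)$.

*Second case.* If $\Lambda_\mu(x)=0$, the integral in Lemma 3 is infinite whenever $Q\ne0$. Then $Q=0$ almost surely and both convex claims hold. Assume $\Lambda_\mu(x)>0$. Write $Q=te$ with $t\ge0$ and $\|e\|=1$, and put

$$D=\int_0^{t}\frac{L_1\,ds}{L_0+L_1\|\bar p+se\|}.$$

Lemma 3 says that

$$\mathbb E[t(D-\theta)]\le0.\tag{4}$$

In particular $D<\infty$ almost surely. With $\zeta=L_1t/\Lambda_\mu(x)$, the triangle inequality gives $D\ge\log(1+\zeta)$. The function $\zeta\log(1+\zeta)$ is convex, so (4) and Jensen's inequality give $1+\mathbb E\zeta\le e^\theta$. The claim follows from $\Lambda(x+\mu w)\le(1+\zeta)\Lambda_\mu(x)$.

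*Third case.* Scale $f$ so that $\|\bar p\|=1$. Let $\gamma=\langle\bar p,e\rangle$ and $m=\|\bar p+te\|$. For fixed $e$, regard $t$ and $m$ as functions of $D$. They satisfy $dt/dD=m$ and $dm/dD=t+\gamma$, so

$$m=\cosh D+\gamma\sinh D,\qquad t=\sinh D+\gamma(\cosh D-1).$$

We claim that

$$m\le\cosh\theta+\gamma t+t(D-\theta).\tag{5}$$

Put $z=\theta-D$. The right side minus the left side equals

$$\cosh D\,(\cosh z-1)+\sinh D\,(\sinh z-z)+(\cosh D-1)(\gamma^2-\gamma z).$$

The first two terms sum to at least $\cosh D\,(e^{-|z|}-1+|z|)$, which is nonnegative. Also

$$e^{-|z|}=e^{-|\gamma|}e^{|\gamma|-|z|}\ge(1-|\gamma|)(1+|\gamma|-|z|),$$

which rearranges to $e^{-|z|}-1+|z|\ge|\gamma z|-\gamma^2$. This proves (5).

Now take expectations in (5). We have $\mathbb E[\gamma t]=\langle\bar p,\mathbb EQ\rangle=0$, so (4) gives $\mathbb Em\le\cosh\theta$.

*Sharpness.* Take $L_1=1$ and $x=0$, and let $d\to\infty$. At the point $\mu w$ we have $(y,r)\to(0,\theta)$ in probability. The following functions satisfy (1) with equality, and the last two are convex.

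| $f$ | $L_0$ | Limit of $\mathbb E\Lambda(\mu w)$ | Limit of $\Lambda_\mu(0)$ |
|---|---|---|---|
| $e^y\cos r$ | $0$ | $1$ | $\cos\theta$ |
| $e^{\lVert x\rVert}-\lVert x\rVert$ | $1$ | $e^\theta$ | $1$ |
| $y+\cosh r$ | $0$ | $\cosh\theta$ | $1$ |

∎

**Proof of Theorem 2.** Let $w_1=\langle u,w\rangle$ and $\rho=\|w-w_1u\|$, and define

$$a_d(t)=\mathbb E[e^{tw_1}\cos(t\rho)]=\mathbb E[\cosh(tw_1)\cos(t\rho)].$$

By symmetry $\nabla h_\mu(0)=a_d(\mu)u$. Clearly $a_d(\pi/2)>0$.

Take $t=\pi/2+24/d$, which is at most $2$. We have $\cos(t\rho)\le\cos t+t(1-\rho^2)$ and $\mathbb E(1-\rho^2)=3/(d+2)$. Since $\cos t<0$,

$$a_d(t)\le-\sin\frac{24}d+\frac{6\cosh2}{d+2}\le-\frac{23}d+\frac{22.6}{d}<0 .$$

So $a_d$ has a zero $t_d\in(\pi/2,\pi/2+24/d)$. Rescale $x$ so that $\mu=t_d$. Then $L_1=\theta/t_d>1$.

The function $h_\mu$ is $e^y$ times a smooth radial function on $u^\perp$ that vanishes at the origin. Hence $\nabla h_\mu(0)=0$ and $\nabla^2h_\mu(0)=-\beta(I-uu^\top)$ for some $\beta$. Taking the trace over $u^\perp$, with $(y,r)$ evaluated at $\mu w$, gives

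$$(d-1)\beta=\mathbb E\Big[e^y\Big(\cos r+(d-2)\frac{\sin r}r\Big)\Big]=(d-2)\,\mathbb E\Big[e^y\frac{\sin r}{r}\Big]>0 .$$

Let $b$ be smooth and compactly supported on $\mathbb R$, with $b(y)=y^2$ for $|y|\le3$. Put $g=-h+\delta b(y)$. For $y$ in the support of $b$, $\|\nabla h\|=e^y$ is bounded away from zero. So for small $\delta>0$ the function $g$ is $(0,L)$-smooth with $L<L_1$. Moreover

$$\nabla g(0)=-u,\qquad\nabla g_\mu(0)=0,\qquad\nabla^2g_\mu(0)=\beta(I-uu^\top)+2\delta uu^\top\succ0 .$$

Apply Lemma A.2 with $a=3$, and multiply by a large constant. ∎

**Proof of Corollary 1.** The case $\theta>\pi/2$ follows from Theorem 2. Let $\theta<\pi/2$. Lemma A.1 gives

$$\|\nabla f(x)-\nabla f_\mu(x)\|\le\mu e^\theta\,\mathbb E\Lambda(x+\mu w).$$

Together with (3) and $5e^{\pi/2}<25$, this proves the upper bound.

For the lower bound assume $L_0>0$. If $\theta\ge1$, rescale to $L_0=L_1=1$ and take $f=h/a_d(\theta)-y$. This function is $(1,1)$-smooth and has $\nabla f_\mu(0)=0$. As $d\to\infty$,

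$$\|\nabla f(0)\|\to\sec\theta-1\ge0.45\,\theta\sec\theta .$$

If $\theta<1$, let $b(x)=x_1(1-\|x\|^2)_+^3$ and $f(x)=cL_0\mu^2b(x/\mu)$. For a small absolute constant $c$, this function is $L_0$-smooth. It vanishes on the sphere of radius $\mu$, so $\nabla f_\mu(0)=0$. Finally $\|\nabla f(0)\|=c\mu L_0$ and $\sec\theta<2$. ∎

## Appendix C. Coord estimator analysis

**Proof of Proposition 1.** (i) Integrate Lemma A.1 along each axis. Every coordinate of $\hat\nabla f(x)-\nabla f(x)$ is at most $\|\nabla f(x)\|(e^\theta-1-\theta)/\theta$ in absolute value. The error therefore has norm less than $\|\nabla f(x)\|$.

(ii) Rescale so that $\mu=2\sqrt d/(d-2)$, which makes $L_1>1$. Take $u=-(1,\dots,1)/\sqrt d$ and $g=y+\sqrt{1+r^2}$. Then $g$ is convex, $\|\nabla^2g\|\le1$ and $1\le\|\nabla g\|\le\sqrt2$. For every $j$,

$$g(\mu\mathbf e_j)=-\frac2{d-2}+\frac d{d-2}=g(0).$$

The function $f=e^{\delta g}$ is positive, convex and $(0,1+2\delta)$-smooth, and $\hat\nabla f(0)=0$. Take $\delta$ small. ∎

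## Appendix D. Arbitrary estimators

**Proof of Theorem 3.** We may take $x=0$.

**(i)** Let $m=\mathbb E\|\nabla f(\mu w)\|$ and $e=\nabla f(0)/\|\nabla f(0)\|$. Lemma 2 gives $\langle\nabla f_\mu(0),e\rangle\ge m\cos\theta$, and clearly $\|\nabla f_\mu(0)\|\le m$.

By Lemma A.1, $\|\nabla f\|\le e^{\pi}m$ on the ball. By Lemma 1, the mean of $B$ copies has variance $O(m^2/B)$. With $B=O(\sec^2\theta)$, Chebyshev's inequality gives $\|\hat g-\nabla f_\mu(0)\|\le\frac12m\cos\theta$ with probability at least $0.99$. On that event $\langle\hat g,e\rangle\ge\frac12m\cos\theta$ and $\|\hat g\|\le\frac32m$.

**(ii)** Rescale so that $\mu=\pi/2$, which makes $L_1>1$. We modify $h$ to be exactly radial near the equator of the sphere, at an arbitrarily small cost in smoothness.

In the $(y,r)$ half-plane, let

$$z_0=(0,\mu),\qquad H=e^y\cos r,\qquad J=\mu-\sqrt{y^2+r^2}.$$

At $z_0$, both $H$ and $J$ have value $0$ and gradient $(0,-1)$. Their Hessians there have norms $1$ and $2/\pi$.

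Fix a smooth $\psi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For small $\tau$ and large $M$, write $s=\|z-z_0\|$ and define

$$\chi(z)=\psi\Big(\frac{\log(\tau/s)}M\Big),\qquad F=H+\chi\,(J-H).$$

Then $F=H$ for $s\ge\tau$, and $F=J$ for $s\le\tau e^{-M}$. For $s\le\tau$ we have

$$\|\nabla\chi\|=O\Big(\frac1{Ms}\Big),\quad\|\nabla^2\chi\|=O\Big(\frac1{Ms^2}\Big),\quad|J-H|=O(s^2),\quad\|\nabla(J-H)\|=O(s).$$

On this disc, therefore,

$$\nabla^2F=(1-\chi)\nabla^2H+\chi\nabla^2J+O(1/M),\qquad\|\nabla F\|=1+O(\tau),\qquad|F_r/r|=\frac2\pi+O(\tau).$$

In particular $\|\nabla^2F\|\le1+O(\tau+1/M)$. Choose $\tau$ and $M$, depending only on $\theta$, so that $x\mapsto F(y,r)$ is $(0,L)$-smooth with $L<L_1$. Lemma A.2 with $a=3$ turns it into a bounded $(0,L_1)$-smooth function $f_u$.

We have $f_u(0)=1$ and $\nabla f_u(0)=u$. For some $c'=c'(\theta)>0$,

$$f_u(x)=\mu-\|x\|\quad\text{whenever}\quad\big|\|x\|-\mu\big|\le c'\mu\ \text{ and }\ |\langle u,x\rangle|\le c'\|x\|.\tag{6}$$

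Run the estimator against the oracle that answers $1$ at the origin and $\mu-\|x\|$ elsewhere. Draw $u$ uniformly from the unit sphere, independently of this run. By the spherical cap bound, each query violates the last condition of (6) with probability at most $2e^{-dc'^2/2}$. If no query violates it, the run on $f_u$ is identical.

The output of the reference run is independent of $u$, so it has positive inner product with $u$ with probability at most $1/2$. The success probability averaged over $u$ is thus at most $\frac12+2Ne^{-dc'^2/2}$. Some fixed $u$ does no better than the average.

**(iii)** Rescale so that $L_1=10$ and $\mu\ge20$. Let $R=\sqrt{1+\|x\|^2}$. Let $\kappa$ satisfy $\kappa(0)=0$ and $\kappa'(t)=\min\{4,t_+\}$. Define

$$g_u(x)=R-\kappa(y-R/2+5).$$

Writing $k$ for the value of $\kappa'$,

$$\nabla g_u=\Big(1+\frac k2\Big)\frac xR-ku .$$

Almost everywhere, the Hessian is a difference of two positive semidefinite matrices with norms at most $3$ and $9/4$. So $\nabla g_u$ is $3$-Lipschitz.

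If $k=4$, then $\|\nabla g_u\|\ge1$. Otherwise $y\le R/2-1$. This forces $\|x\|\ge1/3$ and $y\le\|x\|^2/(2R)$. Hence $\langle\nabla g_u,x\rangle\ge\|x\|^2/R$, and $\|\nabla g_u\|\ge\|x\|/R\ge1/\sqrt{10}$. Thus $g_u$ is $(0,10)$-smooth.

The value $g_u(0)$ does not depend on $u$, and $\nabla g_u(0)=-4u$. Also $g_u=R$ whenever $\|x\|\ge20$ and $y\le\|x\|/4$. Repeat the coupling from (ii), using $\Pr(y>\|x\|/4)\le e^{-d/32}$. ∎

## Appendix E. Convergence analysis

**Proof of Theorem 4.** The letter $C$ denotes constants depending only on $\theta$. Until $c$ is fixed in Step 3, they do not depend on $c$. Write

$$\Gamma(x)=\epsilon+\|\nabla f_\mu(x)\|,\qquad\Gamma_k=\Gamma(x_k),\qquad e_k=v_k-\nabla f_\mu(x_k).$$

*Step 1: consequences of Theorem 1.* Let $K=e^{3\theta}$ if $f$ is convex, and $K=5e^{2\theta}\sec\theta$ otherwise. By (3) and Lemma A.1, whenever $\|x'-x\|\le\mu$,

$$\Lambda(x')\le K\Lambda_\mu(x),\qquad\|\nabla f(x')-\nabla f_\mu(x)\|\le2\mu K\Lambda_\mu(x).\tag{7}$$

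Also, $f_\mu$ is $(KL_0,KL_1)$-smooth. The condition $\mu L_0\le\epsilon$ and the choice of $\eta$ give

$$\mu\Lambda_\mu\le(1+\theta)\Gamma,\qquad\eta\Lambda_\mu\le c\Gamma.\tag{8}$$

Consequently

$$\|\nabla f(x')\|\le C\Gamma(x)\quad\text{whenever }\|x'-x\|\le\mu.\tag{9}$$

*Step 2: the error within an epoch.* Condition on the first point $x_j$ of an epoch, and put $A=\Lambda_\mu(x_j)$. The epoch stays in the ball of radius $q\eta\le c/L_1$ about $x_j$. If $c\le(\log2)/K$, Lemma A.1 applied to $f_\mu$ gives $A/2\le\Lambda_\mu\le2A$ on this ball.

In the finite sum case the restart uses $f$ itself, so read $\sigma_0=\sigma_1=0$ below. Lemma 1, (7) and (9) give

$$\mathbb E\|e_j\|^2\le\frac CB\big(\mu^2A^2+\sigma_0^2+\sigma_1^2\Gamma_j^2\big).$$

For a later step, apply Lemma 1 to $\phi(z)=f(x_k+z;\xi)-f(x_{k-1}+z;\xi)$. Assumption 2 and (7) give $\|\nabla\phi(z)\|\le2KA\eta$ for $\|z\|\le\mu$. So $e_k-e_{k-1}$ is a martingale difference with second moment at most $8K^2A^2\eta^2/q$. Throughout the epoch,

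$$\mathbb E\|e_k\|\le C\Big(\eta A+\frac{\mu A+\sigma_0+\sigma_1\Gamma_j}{\sqrt B}\Big)\le Cc\Big(\mathbb E\Gamma_k+\frac{\Gamma_j}q\Big).$$

The last inequality uses $A\le2\Lambda_\mu(x_k)$, (8) and the choice of $B$. Summing over the epoch gives $\sum_k\mathbb E\|e_k\|\le Cc\sum_k\mathbb E\Gamma_k$.

*Step 3: descent.* On the ball of Step 2 we have $\|\nabla^2f_\mu\|\le2KA$. A normalized step therefore satisfies

$$f_\mu(x_{k+1})\le f_\mu(x_k)-\eta\|\nabla f_\mu(x_k)\|+2\eta\|e_k\|+KA\eta^2 .$$

This also holds when $v_k=0$. The last term is at most $2Kc\eta\Gamma_k$. Fix $c$ small enough that the last two terms contribute at most $\frac\eta2\sum_k\mathbb E\Gamma_k$ over each epoch. Summing over epochs and using $f_\mu\ge\inf f$ gives

$$\frac1T\sum_{k<T}\mathbb E\Gamma_k\le2\epsilon+\frac{2(f_\mu(x_0)-\inf f)}{\eta T}.\tag{10}$$

*Step 4: the initial gap.* Taylor's formula and $\mathbb Ew=0$ give $f_\mu(x_0)-f(x_0)\le\frac12\mu^2e^\theta\Lambda(x_0)$. A step of length $t=\mu e^{-\theta}/(1+\theta)$ against $\nabla f(x_0)$ shows that

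$$\Delta\ge\tfrac t2\|\nabla f(x_0)\|-\tfrac12t^2e^\theta L_0 .$$

Combining these two bounds, $f_\mu(x_0)-\inf f\le C(\Delta+\mu^2L_0)$.

The choice of $T$ gives $\Delta/(\eta T)\le\epsilon$. Since $T\ge q$, it also gives $\mu^2L_0/(\eta T)\le(1+\theta)\epsilon/c$. So (10) is at most $C\epsilon$, and (9) yields $\mathbb E\|\nabla f(\hat x)\|\le C\epsilon$.

*Step 5: counting queries.* There are at most $C\big(1+\Delta L_0/(q\epsilon^2)+\Delta L_1/\epsilon\big)$ epochs. Each costs at most $2dnB+4dq^2$ queries in the finite sum case, and $2dB+4dq^2$ in the expectation case. Multiplying gives the stated bounds. ∎
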